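# Minimax limits of robust inverse regression under heavy tails and data contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted inverse regression estimation and sliced inverse median estimation were designed for elliptical predictors that are heavy-tailed and contaminated. We determine how far they can be improved when the dimension $p\ge3$ is fixed and $m=o(n)$ of the $n$ observations are replaced adversarially. For a class of single-index models that includes the logistic and probit models with any elliptical predictor density, the minimax rate is the root $r$ of
$$n\,E\min\{r^2R,\ r/(m+1)\}=1,$$
where $R$ is the Mahalanobis radius. This rate can exceed the sum of the uncontaminated rate and $m/n$ by a power of $n$. In these models the two methods, with regular weights and a quantile-based standardization, are rate optimal exactly when $ER<\infty$ or $m$ is at least of order $\sqrt n$. When $ER=\infty$ and $m=o(\sqrt n)$, a localized inverse regression that knows $m$ attains the rate, and no estimator with bounded sensitivity does. For multivariate $t$ predictors with $\nu<1$ degrees of freedom, adapting to an unknown $m$ over a polynomial range below $\sqrt n$ costs a factor of exact order $(\log\log n)^{\nu/(1+\nu)}$.

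*AMS subject classifications:* 62H12, 62F35, 62G35, 62C20

*Keywords:* Central space; Ellipticity; Inliers; Minimax rate; Sliced inverse regression

## 1. Introduction

A regression is easier to study when a few linear combinations can stand in for all the predictors. For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction [4] seeks the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ onto it. This is the central space, and we denote its dimension by $d$. Sliced inverse regression [17] estimates it from the means of $X$ within slices of $Y$.

We take $X$ to be elliptically contoured, with no moment assumption, and write the model as
$$X=\mu+\Gamma^{1/2}Z,\qquad Y\mid X\sim F_{B^TZ}.\tag{1}$$
Here $Z$ has a spherically symmetric density, $R=\|Z\|$ is its radius, and $B\in\mathbb R^{p\times d}$ has orthonormal columns. We call the family $\{F_t\}$ the link, and write $\beta$ for $B$ when $d=1$.

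Slice means are unreliable when the predictor has heavy tails or is recorded with gross errors. Contour projection [20] and weighted canonical correlation [21] therefore downweight distant observations. Dong, Yu and Zhu [8] pointed out that inliers, which are erroneous values inside the bulk of the data, also need attention. They proposed weighted inverse regression estimation (WIRE) and sliced inverse median estimation (SIME), and proved that both are unbiased under ellipticity. This leaves open what accuracy is possible when heavy tails and contamination occur together.

Each difficulty has its own literature. Widely dispersed regressors can give rates faster than $n^{-1/2}$, as in infinite-variance autoregression [6] and nonstationary binary choice [18]. A large signal has a related effect in logistic regression [12]. For heavy-tailed elliptical single-index models, [10] gives bounds of root-$n$ type under moment conditions. On the contamination side, the general lower bound of Chen, Gao and Ren [3] is the larger of the uncontaminated rate and a total variation modulus, which is of order $m/n$ in our problem. Recent work treats adversarial corruption in single-index models with heavy-tailed noise [5], and response contamination in linear regression with clean covariates [7].

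In this paper we show that the two difficulties interact. In a single-index model with $ER=\infty$, most of the information lies in a few genuine outliers near the hyperplane orthogonal to $\beta$. Downweighting loses this information, and an adversary can erase part of it cheaply. Under the conditions (C1) and (C2) below and a nonzero inverse regression kernel, we find (i) the minimax rate as a function of $n$, $m$ and the radial law, (ii) exactly when WIRE and SIME attain it, and (iii) the price of not knowing $m$ for $t$ predictors with $\nu<1$. We also show that for $d\ge2$ the rate of WIRE and SIME cannot be improved uniformly over links.

Throughout, $p\ge3$, the law of $X$ and the link are fixed. We scale $\Gamma$ so that each coordinate of $Z$ has upper quartile 1. The slices $J_1,\dots,J_H$ are fixed and have probabilities $p_h>0$, and $I_h$ is the indicator of $Y\in J_h$. An *$m$-contamination* replaces at most $m$ of $n$ independent observations from (1). It may depend on the whole clean sample and on the parameters.

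The loss $\Delta$ of an estimate $\hat{\mathcal S}$ is the operator norm distance between the projections onto $\Gamma^{1/2}\hat{\mathcal S}$ and $\operatorname{span}(B)$. Constants $c,C$ do not depend on $n$, $m$, $B$ or the contamination. All $O_P$ statements are uniform in $B$ and the contamination. Proofs are in the Appendix.

## 2. A lower bound under data contamination

Let $d=1$. An observation at a large radius $R$ lies within unit distance of $\beta^\perp$ with probability of order $1/R$, and its squared leverage is then of order $R^2$. This suggests measuring the information available up to radius $T$ by
$$L(T)=E\min(R,T).$$
The function $L$ is nondecreasing, and $L(T)/T$ decreases from 1 to 0. Hence there is a unique $T_*>0$ with $nL(T_*)=(m+1)^2T_*^2$. Define
$$r_{n,m}=\frac1{(m+1)T_*}=\{nL(T_*)\}^{-1/2}.\tag{2}$$
This is the root given in the abstract. Since $L(1)\min(1,T)\le L(T)\le T$,
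$$(m+1)/n\le r_{n,m}\le C(n^{-1/2}+m/n).\tag{3}$$
Thus $r_{n,m}\asymp n^{-1/2}+m/n$ whenever $L(T_*)$ is bounded. In contrast, $r_{n,m}=o(n^{-1/2})$ if $ER=\infty$ and $m=o(\sqrt n)$.

Write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The lower bound requires a regular link.

**(C1)** There is a bounded integrable $v\ge0$ such that $\operatorname{Hel}(F_s,F_t)\le\int_s^tv$ for all $s<t$.

For a smooth link, one can take $v$ to be half the square root of the Fisher information. The condition holds for the logistic and probit models and their ordinal versions. It also holds for $Y=f(\beta^TZ)+\varepsilon$ with normal error and $f$ bounded, monotone and Lipschitz.

**Theorem 1.** *Suppose $d=1$ and (C1) holds. There is $c>0$ such that, for all $0\le m\le n$, every distribution $G$ on $\mathbb R^p$ and every estimator,*
$$\sup P(\Delta\ge c\,r_{n,m})\ge1/4.$$
*The supremum is over $\beta$ and over the $m$-contaminations that keep all responses and replace predictors by draws from $G$. The estimator may know $m$, $G$, the link and the law of $X$.*

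Because $G$ is arbitrary, the bound applies equally to inliers at the centre and to gross outliers. The damage comes from the choice of observations to overwrite. The construction is in the spirit of Huber's least favourable pairs [13], with censoring by radius. The proof also gives the bound in Huber's mixture model with contamination proportion $(m+1)/n$.

For the multivariate $t_\nu$ distribution, $L(T)$ has order $1$, $\log T$ or $T^{1-\nu}$ at infinity, according as $\nu>1$, $\nu=1$ or $\nu<1$. Therefore
$$r_{n,m}\asymp\frac mn+\begin{cases}n^{-1/2},&\nu>1,\\[2pt] \big[n\log\{2+n/(m+1)^2\}\big]^{-1/2},&\nu=1,\\[2pt] \{(m+1)^{1-\nu}/n\}^{1/(1+\nu)},&0<\nu<1.\end{cases}\tag{4}$$
For example, take $\nu=1/2$ and $m=n^{1/3}$. Both $r_{n,0}$ and $m/n$ have order $n^{-2/3}$, whereas $r_{n,m}\asymp n^{-5/9}$. So the general bound of [3] is not sharp here.

## 3. Weighted inverse regression and sliced inverse median estimation

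Both methods use the $d$ leading eigenvectors of a kernel $K=\sum_hp_h\mu_h\mu_h^T$. For WIRE, $\mu_h=E\{\phi(Z)\mid Y\in J_h\}$ with $\phi(z)=\kappa(\|z\|)z$. For SIME, $\mu_h$ is the spatial median of $Z$ given $Y\in J_h$. In both cases $\operatorname{span}(K)\subseteq\operatorname{span}(B)$ [8].

We always take WIRE to have a *regular* weight. This means that $\phi$ is bounded and
$$\|\phi(z)-\phi(z')\|\le C\|z-z'\|/(1+\|z\|).\tag{5}$$
Examples are $\kappa(t)=1/(1+t^2)$, $t/(1+t^2)$ and $\min(1,1/t)$.

At the sample level we use $\hat Z_i=\hat\Gamma^{-1/2}(X_i-\hat\mu)$. Here $\hat\mu$ is the coordinatewise median and, following [9],
$$\hat\Gamma_{jk}=\{\hat s(e_j+e_k)^2-\hat s(e_j-e_k)^2\}/4,$$
where $e_j$ is the $j$th coordinate vector and $\hat s(u)$ is half the interquartile range of the $u^TX_i$.

An estimator has *bounded sensitivity* if there is a constant $\gamma$ with the following property. Whenever $m\to\infty$ and $m=o(n)$, the probability that some replacement of $m$ observations moves the estimate by more than $\gamma m/n$ tends to zero, uniformly in $B$. This is a sample version of bounded influence [11]. A closely related notion is studied for Gaussian means in [14].

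**Proposition 1.** *If its population kernel has rank $d$, each of WIRE and SIME has bounded sensitivity and satisfies $\Delta=O_P(n^{-1/2}+m/n)$ for $m=o(n)$.*

By Theorem 1, this stability rules out a faster rate even on clean data.

**Corollary 1.** *Suppose $d=1$ and (C1) holds. For every estimator with bounded sensitivity there is $c>0$ such that, without contamination,*
$$\liminf_{n\to\infty}\ \sup_\beta P(\Delta\ge cn^{-1/2})\ge1/4.$$

With several indices, the rate in Proposition 1 is the best possible in the worst case.

**Theorem 2.** *Let $2\le d<p$ and let the radial law be arbitrary. There is a link with $d+1$ response categories for which the kernels of SIME, and of WIRE with any positive regular weight, have rank $d$. For this link, all $0\le m\le n$ and every estimator,*
$$\sup P\{\Delta\ge c(n^{-1/2}+m/n)\}\ge1/4,$$
*where the supremum is over $B$ and the $m$-contaminations.*

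## 4. Localized weighted inverse regression estimation

Return to $d=1$. To attain (2), we let the weight depend on the current estimate of the index, and admit larger radii as that estimate improves. Weights depending on the true index and the radius preserve unbiasedness, as also noted in [15]. Iterative localization near a hyperplane is familiar from the learning of halfspaces [1].

Fix $\tau\in\mathbb R$, and put $w(t)=e^{-(t-\tau)^2/2}$, $\omega_0(x)=1$ and $\omega_1(x)=(1-x)_+$. For a radius $T$, let $\tilde z=z\min(1,T/\|z\|)$. For a unit vector $b$ and $j=0,1$, define
$$\psi_j(z,b)=\omega_j(\|z\|/T)\,w(b^T\tilde z)\,(I-bb^T)\tilde z,$$
$$\chi_j(z,b)=\omega_j(\|z\|/T)\,w'(b^T\tilde z)\,\|\tilde z\|^2/(p-1).$$
Let $\hat\Psi_{hj}$ and $\hat D_{hj}$ be the sample means of $I_h\psi_j(\hat Z,b)$ and $I_h\chi_j(\hat Z,b)$. The algorithm is as follows.

1. Standardize as in Section 3. Let $b$ be a leading unit eigenvector of the WIRE or SIME kernel.
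2. Find the positive root $\hat T$ of $\sum_i\min(\|\hat Z_i\|,T)=(m+1)^2T^2$.
3. For each power of two $T\in[\hat T^{1/3},\hat T]$, in increasing order, compute
$$s=\sum_{h,j}\hat D_{hj}\hat\Psi_{hj}\Big/\sum_{h,j}\hat D_{hj}^2,$$
with $0/0=0$. Shorten $s$ to length $1/T$ if it is longer, and replace $b$ by $(b-s)/\|b-s\|$.
4. Return $\operatorname{span}(\hat\Gamma^{-1/2}b)$.

Step 3 makes $O(\log n)$ passes through the data. The algorithm uses $m$, but not the link, $\mu$, $\Gamma$ or the radial law. Put $g_h(t)=F_t(J_h)$.

**(C2)** Either (i) some $g_h$ is monotone and nonconstant, or (ii) $TP(R>T)=O\{E(R\,1_{R\le T})\}$ as $T\to\infty$.

Case (i) allows every radial law. Case (ii) allows every link. By Karamata's theorem, it holds when $P(R>T)$ is regularly varying with negative index.

**Theorem 3.** *Suppose $d=1$, $ER=\infty$, $m=o(\sqrt n)$ and (C2) holds, and that the population kernel used in Step 1 is nonzero. Then, for every $\tau$ outside a discrete set, the algorithm satisfies $\Delta=O_P(r_{n,m})$. In case (i) the exceptional set is empty.*

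A value of $\tau$ drawn once from a continuous distribution therefore works almost surely.

Let $\mathcal R_{n,m}$ be the infimum of the $\epsilon$ for which some estimator has $P(\Delta>\epsilon)\le1/5$ for all $\beta$ and all $m$-contaminations.

**Corollary 2.** *Suppose $d=1$, (C1) and (C2) hold, $m=o(n)$, and the WIRE or SIME kernel is nonzero. Then $\mathcal R_{n,m}\asymp r_{n,m}$. Either method, if its kernel is nonzero, attains this rate if and only if $ER<\infty$ or $\liminf m/\sqrt n>0$.*

If some $g_h$ is strictly monotone, then $E\{\kappa(R)\beta^TZ\,I_h\}\ne0$ for every positive regular weight and for $\kappa(t)=1/t$. The latter shows that the spatial median of that slice is nonzero. So Corollary 2 covers the logistic and probit models under every elliptical density.

## 5. An unknown amount of contamination

WIRE and SIME do not need to know $m$. The next result shows that attaining (2) can require this knowledge. Put
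$$\rho_{n,m}=r_{n,m}(\log\log n)^{\nu/(1+\nu)}.$$

**Theorem 4.** *Suppose $d=1$ and $X$ is multivariate $t_\nu$ with $0<\nu<1$. Fix $0<\alpha_1<\alpha_2<1/2$.*

*(a) Under (C1) there is $c>0$ with the following property. For all large $n$ and every estimator, there are $m\in[n^{\alpha_1},n^{\alpha_2}]$, $\beta$ and an $m$-contamination for which $P(\Delta\ge c\rho_{n,m})\ge1/4$.*

*(b) If the WIRE or SIME kernel is nonzero, there is an estimator with $P(\Delta\le C\rho_{n,m})\to1$, uniformly over these $m$, all $\beta$ and all $m$-contaminations. It does not use $m$, although its tuning depends on $\nu$, $\alpha_1$, $\alpha_2$ and the link.*

Part (b) applies Lepski's method [16] to the iterates of Step 3.

## 6. Discussion

For the single-index models of Corollary 2, WIRE and SIME can lose in rate only when the predictor has no mean. This is the situation that motivated them, and it includes the multivariate Cauchy distribution. They become optimal again once the number of contaminated observations reaches order $\sqrt n$.

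Our results concern rates for fixed $p$, and do not identify sharp constants. We have not determined the rate when both alternatives in (C2) fail. Theorem 2 is a worst-case statement, so particular links with $d\ge2$ may allow faster rates.

## Appendix

**Proof of Theorem 1.** Let $\beta,\beta'$ be unit vectors at angle $\theta\le\pi/2$. Let $f_\beta,f_{\beta'}$ be the densities of $(Z,Y)$ with respect to a common measure.

Condition on $R$ and on the length $R'\le R$ of the projection of $Z$ onto $\operatorname{span}(\beta,\beta')$. Then $\beta^TZ=R'\cos\varphi$ and $\beta'^TZ=R'\cos(\varphi-\theta)$, with $\varphi$ uniform. By (C1),
$$\mathcal H:=\operatorname{Hel}(F_{\beta^TZ},F_{\beta'^TZ})\le\int_{\varphi-\theta}^{\varphi}v(R'\cos u)R'|\sin u|\,du.$$
Averaging over $\varphi$ gives $E(\mathcal H\mid R)\le\theta\|v\|_1/\pi$. Also $\mathcal H\le\theta R\|v\|_\infty$, so $E(\mathcal H^2\mid R)\le C\theta^2R$. Total variation is at most the Hellinger distance, and $P(R>T)\le L(T)/T$. Hence, for every $T>0$,
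$$\int_{R>T}|f_\beta-f_{\beta'}|\le\frac{C\theta L(T)}T,\qquad\int_{R\le T}\big(\sqrt{f_\beta}-\sqrt{f_{\beta'}}\big)^2\le C\theta^2L(T).\tag{A.1}$$

Take $T=T_*$ and $\theta=c\,r_{n,m}$, which is at most $\pi/2$ for small $c$ by (3). Then
$$n\theta L(T)/T=c(m+1),\qquad n\theta^2L(T)=c^2.$$
Under $\beta$, mark each observation with $R>T$ independently, with probability $(1-f_{\beta'}/f_\beta)_+$. Replace the predictor of each marked observation by a draw from $G$. Under $\beta'$, do the same with the roles exchanged.

Under $\beta$, the law of a resulting observation is the sum of three measures:

- $f_\beta1_{R\le T}$;
- $\min(f_\beta,f_{\beta'})1_{R>T}$;
- the product of $G$, on the $Z$ scale, and the $Y$-marginal of $\{f_\beta-\min(f_\beta,f_{\beta'})\}1_{R>T}$.

The law of $(R,Y)$ does not depend on $\beta$, so the last two measures are the same under $\beta'$. Adding a common measure does not increase the Hellinger distance. By (A.1), the two laws of the whole sample are therefore within $Cc$ in Hellinger distance, and hence in total variation.

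The expected number of marks is at most $Cc(m+1)$. By Markov's inequality, there are more than $m$ marks with probability at most $Cc$. Stopping after $m$ replacements thus gives two admissible contaminations whose sample laws are within $1/2$ in total variation, provided $c$ is small. No estimate is at distance less than $(\sin\theta)/2$ from both lines, and the theorem follows.

For Huber's model, use the normalized version of $f_\beta1_{R\le T}+\max(f_\beta,f_{\beta'})1_{R>T}$ and its counterpart for $\beta'$. The added mass is at most $Cc(m+1)/n$, and the Hellinger bound is unchanged. □

**Proof of Proposition 1.** Each coordinate of $Z$ has a symmetric unimodal density, because $p\ge3$. Its quantile function is therefore Lipschitz on $[1/5,4/5]$, and the clean sample quartiles and medians are root-$n$ consistent.

A contaminated sample quantile lies between the clean order statistics $m$ ranks away. If $m\to\infty$ and $m=o(n)$, the corresponding spacing of uniform order statistics is at most $3m/n$ with probability tending to one. Write $\hat Z=AZ+a$, where
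$$A=\hat\Gamma^{-1/2}\Gamma^{1/2},\qquad a=\hat\Gamma^{-1/2}(\mu-\hat\mu).$$
We have shown that $(A,a)$ is root-$n$ consistent for $(I,0)$ and has bounded sensitivity.

For WIRE, (5) shows that $\phi(Az+a)$ is Lipschitz in $(A,a)$ near $(I,0)$, uniformly in $z$. Since $\phi$ is bounded, the clean slice means at $(I,0)$ are root-$n$ consistent, and $m$ replacements move a slice mean by $O(m/n)$. So the sample $\mu_h$ are root-$n$ consistent and have bounded sensitivity.

For SIME, the sample median is $A\hat u+a$, where $\hat u$ minimizes the convex function
$$M_A(u)=n^{-1}\sum_iI_h(Y_i)\|A(Z_i-u)\|.$$
The slice has a density. We can thus choose three small balls of positive probability such that every line stays a fixed distance from at least one of them. Along that line, each point of such a ball contributes a second derivative bounded below, for $u$ in a fixed bounded set. With probability tending to one, the clean $M_A$ is therefore strongly convex on a fixed ball around $\mu_h$, with a fixed modulus, for all $A$ near $I$.

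The gradient of $M_I$ at $\mu_h$ is a mean of bounded centred terms, so its minimizer is root-$n$ consistent. Changing $A$ to $A'$ and replacing $m$ observations adds to $M_A$ a function with Lipschitz constant $C(\|A-A'\|+m/n)$. Strong convexity bounds the movement of the minimizer by the same order. So the sample medians have both properties too.

The slice proportions also have both properties, and the leading $d$-dimensional eigenspace is a locally Lipschitz function of a kernel near one of rank $d$. This proves bounded sensitivity and root-$n$ consistency. Applying the former with $m+\lceil\sqrt n\rceil$ in place of $m$ gives the error bound. □

**Proof of Corollary 1.** Take $m=\lfloor\xi\sqrt n\rfloor$ with $\xi>0$ fixed. Then $T_*$ tends to the root $T_\xi$ of $L(T)=\xi^2T^2$, and
$$\frac{nr_{n,m}}{m+1}=\frac{T_*}{L(T_*)}\to\frac{T_\xi}{L(T_\xi)}.$$
The limit tends to infinity as $\xi\to0$. Fix $\xi$ so that $\gamma m/n\le c\,r_{n,m}/2$ for large $n$, with $c$ from Theorem 1.

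For some $\beta$, the contaminated loss is at least $c\,r_{n,m}$ with probability at least $1/4$. The clean loss is then at least $c\,r_{n,m}/2\asymp n^{-1/2}$ with probability at least $1/4-o(1)$. □

**Proof of Theorem 2.** For $h\le d$ and $t\in\mathbb R^d$, put
$$F_t(\{h\})=\{1+d^{-1}t_he^{-\|t\|^2}\}/(d+1),$$
and give the remaining mass to category $d+1$. By reflection symmetry, $\mu_h$ is a multiple of the $h$th column of $B$ for both methods. It is nonzero because $E\{\kappa(R)(B^TZ)_h^2e^{-\|B^TZ\|^2}\}>0$, where for SIME we take $\kappa(t)=1/t$. So both kernels have rank $d$.

The category probabilities are bounded below, and their gradients are at most $Ce^{-\|t\|^2/2}$. Rotate the first column of $B$ through an angle $\theta$ towards $\operatorname{span}(B)^\perp$. Integrate along the rotation, and use the Cauchy–Schwarz inequality and sphericity. The squared Hellinger distance between the two laws of $(Z,Y)$ is at most
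$$C\theta^2E\big(R^2e^{-Z_1^2-Z_2^2}\big)\le C\theta^2.$$
The last step holds because $U=Z/R$ is independent of $R$ and $P(U_1^2+U_2^2\le x)\le Cx$.

Now repeat the two-point argument of Theorem 1 twice. Use no contamination with $\theta=cn^{-1/2}$, and use $T=0$ with $\theta=c(m+1)/n$. □

### Preliminaries for Theorem 3

Assume the hypotheses of Theorem 3 on the link and the radial law. Choose coordinates with $Z_1=\beta^TZ$. Fix $T\ge1$ and write $L=L(T)$. Constants below do not depend on $T$.

Let $(A,a)$ be nonrandom, with $\eta=\|A-I\|+\|a\|\le\eta_0$ for a small constant $\eta_0$. Put $\hat Z=AZ+a$. On this scale the target is
$$b_*=\lambda A^{-T}\beta,\qquad\lambda=1/\|A^{-T}\beta\|.$$
Let $\zeta=\min(1,T/R)$ and $\hat\zeta=\min(1,T/\|\hat Z\|)$. Write
$$\tilde Z=\zeta Z,\quad V=\hat\zeta\hat Z,\quad\tilde R=\min(R,T),\quad\omega=\omega_j(R/T),\quad\hat\omega=\omega_j(\|\hat Z\|/T).$$
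We have $|\|\hat Z\|-R|\le2\eta\max(R,T)$ and $b_*^TV=\hat\zeta(\lambda Z_1+b_*^Ta)$. It follows that
$$\begin{gathered}|\hat\zeta/\zeta-1|+|\hat\omega-\omega|+\|b_*-\beta\|\le C\eta,\\ \|V-\tilde Z\|\le C\eta(1+\tilde R),\qquad|b_*^TV-\tilde Z_1|\le C\eta(1+|\tilde Z_1|).\end{gathered}\tag{A.2}$$

If $\|b-b_*\|\le1/T$, then $|b^TV-b_*^TV|\le1$. So every $t$ in the convex hull of $\tilde Z_1$, $b_*^TV$ and $b^TV$ satisfies $|t|\ge|\tilde Z_1|/2-C$. For such $t$,
$$(1+|\tilde Z_1|)^2\{|w(t)|+|w'(t)|+|w''(t)|\}\le CW,\qquad W=e^{-|\tilde Z_1|}.\tag{A.3}$$
Given $R$, the density of $\tilde Z_1$ is at most $C/\tilde R$. Thus $E(W\mid R)\le C/(1+\tilde R)$, and
$$E\{W(1+\tilde R)\}\le C,\qquad E\{W(1+\tilde R)^2\}\le CL.\tag{A.4}$$
Finally, define $D_{hj}=E\{I_h\,\omega\,w'(\tilde Z_1)\tilde Z_2^2\}$, so that $|D_{hj}|\le CL$.

**Lemma 1.** *For $\tau$ outside a discrete set, which is empty in case (i), $\max_{h,j}|D_{hj}|\ge cL$ for all large $T$.*

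**Proof.** Let $\Lambda_h(x)=\int g_h(xt)w'(t)\,dt$. Integration over the sphere gives, with $c_p>0$,
$$E\{I_hw'(\tilde Z_1)\tilde Z_2^2\mid R\}=c_p\tilde R\int g_h(tR/\tilde R)\,w'(t)\,(1-t^2/\tilde R^2)_+^{(p-1)/2}\,dt.$$
The last factor differs from 1 by at most $C|t|/\tilde R$. Hence
$$D_{hj}=c_pE\{\tilde R\,\omega_j(R/T)\,\Lambda_h(R/\tilde R)\}+O(1).$$

In case (i), $|\Lambda_h(x)|=\int w(t/x)\,|dg_h(t)|\ge c$ for all $x\ge1$, and the sign of $\Lambda_h$ is constant. So $|D_{h0}|\ge cL-C$.

In case (ii), $D_{h1}=c_p\Lambda_h(1)E\{R(1-R/T)_+\}+O(1)$, and for large $T$
$$E\{R(1-R/T)_+\}\ge\tfrac12E(R1_{R\le T/2})\ge cL(T/2)\ge cL/2.$$
As the kernel is nonzero, some $g_h$ is not almost everywhere constant. Its Gaussian convolution is then analytic and nonconstant. Up to sign, $\Lambda_h(1)$ is the derivative of this convolution at $\tau$, so it vanishes only on a discrete set.

Since $L\to\infty$, the lemma follows in both cases. □

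**Lemma 2.** *Let $b$ be a unit vector, $\delta=b-b_*$ and $e=\|\delta\|\le1/T$. Then*
$$\|EI_h\psi_j(\hat Z,b)-D_{hj}\delta\|\le C\{\eta+e+Le(\eta+Te)\},$$
$$|EI_h\chi_j(\hat Z,b)-D_{hj}|\le C\{1+L(\eta+Te)\}.$$
*Let $N(T)$ be the supremum of*
$$\|\hat\Psi_{hj}-EI_h\psi_j(\hat Z,b)\|+T^{-1}|\hat D_{hj}-EI_h\chi_j(\hat Z,b)|$$
*over $h$, $j$, all such $(A,a,b)$ and all $m$-contaminations. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$N(T)\le C\{(xL/n)^{1/2}+(x+m)T/n\}.\tag{A.5}$$

**Proof.** By symmetry, $EI_h\psi_j(Z,\beta)=0$. By (A.2) and (A.3),
$$\|\psi_j(\hat Z,b_*)-\psi_j(Z,\beta)\|\le C\eta W(1+\tilde R).$$
So $\|EI_h\psi_j(\hat Z,b_*)\|\le C\eta$ by (A.4).

Taylor's formula and $\|V\|\le T$ give
$$\psi_j(\hat Z,b)-\psi_j(\hat Z,b_*)=\hat\omega\,w'(b_*^TV)(I-b_*b_*^T)VV^T\delta+O\{eW(1+\tilde R)+Te^2W(1+\tilde R)^2\}.$$
Replacing the leading term by $\omega\,w'(\tilde Z_1)(I-\beta\beta^T)\tilde Z\tilde Z^T\delta$ costs $O\{\eta eW(1+\tilde R)^2\}$. After multiplication by $I_h$, the new term has expectation $D_{hj}(I-\beta\beta^T)\delta$, by symmetry. Moreover $|\beta^T\delta|\le e^2/2+C\eta e$. The first bound now follows from (A.4).

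Similarly, $|\chi_j(\hat Z,b)-\chi_j(Z,\beta)|\le C(\eta+Te)W(1+\tilde R)^2$ and $EI_h\chi_j(Z,\beta)=D_{hj}+O(1)$. This proves the second bound.

For (A.5) we use the following standard fact. Let functions $f_\vartheta$ be indexed by a bounded Euclidean set, with $|f_\vartheta|\le\Phi$ and $|f_\vartheta-f_{\vartheta'}|\le\Phi\|\vartheta-\vartheta'\|$. Then, with probability at least $1-e^{-x}$,
$$\sup_\vartheta|(P_n-P)f_\vartheta|\le C\{(xE\Phi^2/n)^{1/2}+x\|\Phi\|_\infty/n\}.$$
It combines [19, Example 19.7 and Corollary 19.35] with Talagrand's inequality in the form of [2].

Write $b=b_*(A)+u/T$ with $\|u\|\le1$, and take $\vartheta=(A,a,u)$. Then
$$b^TV=\hat\zeta(\lambda Z_1+b_*^Ta)+u^TV/T.$$
As functions of $\vartheta$, the quantities $b$ and $\hat\omega$ have Lipschitz constant $C$. The constants for $\hat\zeta$, $V$ and $b^TV$ are $C\zeta$, $C(1+\tilde R)$ and $C(1+|\tilde Z_1|)$, respectively.

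By (A.3), the fact applies to the coordinates of $I_h\psi_j$ and to $I_h\chi_j/T$, with $\Phi=CW(1+\tilde R)$. Here $E\Phi^2\le CL$ and $\Phi\le CT$. Finally, $\|\psi_j\|$ and $|\chi_j|/T$ are at most $CT$ everywhere, so contamination adds at most $CmT/n$. □

**Lemma 3.** *Put $\epsilon(T)=\{N(T)+\eta\}/L(T)$. There is $c_1>0$ with the following property. If $T$ is large and $\max\{\eta,Te,T\epsilon(T)\}\le c_1$, one iteration of Step 3 at radius $T$ gives*
$$\|b_{\rm new}-b_*\|\le e/4+C\epsilon(T).$$
*Every iteration, whether or not these conditions hold, moves $b$ by at most $1/T$.*

**Proof.** Put $q=1/L+\eta+Te+T\epsilon(T)$. Lemma 2 gives
$$|\hat D_{hj}-D_{hj}|\le CLq,\qquad\|\hat\Psi_{hj}-\hat D_{hj}\delta\|\le CL\{\epsilon(T)+qe\}.$$
For small $q$, Lemma 1 yields $\sum\hat D_{hj}^2\ge cL^2$. By the Cauchy–Schwarz inequality,
$$\|s-\delta\|\le C\{\epsilon(T)+qe\}\le C\epsilon(T)+e/4.$$
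In particular $\|s\|\le1/T$ if $c_1$ is small, so the step is not shortened.

Since $s\perp b$, normalizing $b-s$ projects it onto the unit ball. This cannot increase its distance from $b_*$ or from $b$, which proves both claims. □

**Proof of Theorem 3.** Write $r=r_{n,m}$, and note that $T_*\to\infty$ and $T_*\le n$. Since $N(T)$ is a supremum over $(A,a,b)$, Lemma 3 applies to their data-dependent values.

The initial vector is near $\beta$ or $-\beta$. The second case is the same model with link $F_{-t}$. We exclude the exceptional values of $\tau$ for both signs and take a union bound, so it suffices to treat the first case.

We first check that $\sum_i\min(\|\hat Z_i\|,T_*)/\{nL(T_*)\}\to1$ in probability. Standardization contributes a relative error $O_P(\eta)$. The relative variance of the clean sum is at most $T_*/\{nL(T_*)\}\le1/T_*$. Contamination contributes at most $mT_*/\{nL(T_*)\}\le1/T_*$. Because $T^{-1}\sum_i\min(\|\hat Z_i\|,T)$ is nonincreasing, it follows that $T_*/2\le\hat T\le2T_*$ with probability tending to one.

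Fix $M\ge1$. For each power of two $T\in[1,2T_*]$, put $y=2T_*/T$ and apply (A.5) with $x=M+\log y$. The failure probabilities sum to at most $2e^{-M}$. By Proposition 1 and its proof, $\eta$ and the initial error $e_0$ are at most $Mn^{-1/2}$, except on an event whose probability is small for large $M$. We work on the intersection of these events.

Concavity gives $L(T)\ge L(T_*)/y$. Therefore
$$\{nL(T)\}^{-1/2}\le ry^{1/2},\qquad(m+1)T/\{nL(T)\}\le2r.$$
Hence $\epsilon(T)\le C_Mry^{3/4}$. Note also that $Try^{3/4}=2y^{-1/4}/(m+1)$.

Let $T_1\asymp T_*^{1/3}$ be the first radius used, and let $e(T)$ be the error after the iteration at $T$. Since $e_0T_1\to0$ and $2^{3/4}/4<1/2$, induction with Lemma 3 gives
$$e(T)\le e_0(T_1/T)^2+C_M'ry^{3/4}\tag{A.6}$$
as long as $(m+1)y^{1/4}\ge K_M$, for a large constant $K_M$. Indeed, the induction hypothesis bounds both $Te(T/2)$ and $T\epsilon(T)$ by $4e_0T_1+C_M''/K_M$, which is at most $c_1$.

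When $y$ is bounded, the first term in (A.6) is $O(n^{-1/2}T_*^{-4/3})$. This is $o(r)$, because $r\ge(nT_*)^{-1/2}$.

If $m+1\ge K_M$, then (A.6) holds through the last iteration, where $y\le8$. The final error is then $O(r)$.

If $m+1<K_M$, apply (A.6) at the last iteration with $y\ge K_M^4$, where the error is $O(r)$. By Lemma 3, the remaining iterations move $b$ by at most $K_M^4/T_*\le K_M^5r$ in total.

In both cases $\|b-b_*\|\le C_Mr$. Since $A^Tb_*$ is parallel to $\beta$, we have $\Delta\le C\|b-b_*\|$. □

**Proof of Corollary 2.** The lower bound is Theorem 1. Every subsequence has a further subsequence along which $L(T_*)$ is bounded or tends to infinity. Proposition 1 gives the upper bound in the first case, and Theorem 3 gives it in the second. In the second case, Corollary 1 shows that WIRE and SIME are not optimal. Finally, $L(T_*)$ is bounded exactly when $ER<\infty$ or $\liminf m/\sqrt n>0$. □

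**Proof of Theorem 4.** Put $\ell=\log\log n$, and define
$$T^{(m)}=(n\ell/m^2)^{1/(1+\nu)},\qquad\sigma(T)=\{\ell/(nT^{1-\nu})\}^{1/2}.$$
At $T=T^{(m)}$, direct calculation gives
$$\sigma(T)\asymp\rho_{n,m},\qquad n\sigma(T)^2L(T)\asymp\ell,\qquad n\sigma(T)L(T)/T\asymp m,\qquad T\sigma(T)=\ell/m.\tag{A.7}$$

(a) Choose an integer $Q$ with $Q^{(1-\nu)/(1+\nu)}\ge4$. Consider the values $m_k=\lceil n^{\alpha_1}\rceil Q^k\le n^{\alpha_2}$, $k\ge1$, whose number is of order $\log n$. Fix $\beta_0$, and choose $\beta_k$ at angle $\theta_k=c\,\sigma(T^{(m_k)})$ from it. Let $\mathcal E_k$ be the event that the estimate is within $\theta_k/4$ of $\operatorname{span}(\beta_k)$. For large $n$ these events are disjoint, because $\theta_{k+1}\ge4\theta_k$.

Fix $k$, and write $T=T^{(m_k)}$ and $f_k=f_{\beta_k}$. By (A.1) and (A.7),
$$\xi:=\int_{R\le T}(\sqrt{f_k}-\sqrt{f_0})^2\le Cc^2\ell/n.$$
Let $\xi'=\int_{R\le T}(f_k-4f_0)_+\le4\xi$, and define the probability density
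$$\bar f_k=\min(f_k,4f_0)1_{R\le T}+f_01_{R>T}+\xi'f_0.$$
Then
$$\int(\bar f_k-f_0)^2/f_0\le18\xi+2\xi'^2\le Cc^2\ell/n,\qquad\int|\bar f_k-f_k|\le Cc\,m_k/n.$$
Take $c$ small. By maximal coupling and Markov's inequality, some $m_k$-contamination of a sample from $f_k$ coincides with a sample from $\bar f_k$ with probability at least $3/4$.

Suppose that, for every $k$, the event $\mathcal E_k$ has probability at least $3/4$ under this contamination. Then $\bar f_k^{\otimes n}(\mathcal E_k)\ge1/2$. The Cauchy–Schwarz inequality gives
$$f_0^{\otimes n}(\mathcal E_k)\ge\tfrac14(1+Cc^2\ell/n)^{-n}\ge\tfrac14(\log n)^{-1/2}.$$
Summing over $k$ contradicts disjointness for large $n$. This proves (a).

(b) Let $T_-$ and $T_+$ be the values of $T^{(m)}$ at $m=n^{\alpha_2}$ and $m=n^{\alpha_1}$. Choose a nonexceptional $\tau$. After Step 1, run Step 3 over the powers of two in $[T_-^{1/3},T_+]$, and call the iterates $b(T)$.

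Apply (A.5) with $x=2\ell$ at these $O(\log n)$ radii. With probability tending to one, all these bounds hold and $\max(\eta,e_0)\le(\ell/n)^{1/2}$. For $T\le T^{(m)}$ we then have $\epsilon(T)\le C\sigma(T)$ and $T\sigma(T)\le\ell/m\to0$.

Since $\sigma(T/2)\le\sqrt2\,\sigma(T)$, induction with Lemma 3 gives $e(T)\le e_0(T_1/T)^2+C\sigma(T)$ for these $T$, where now $T_1\asymp T_-^{1/3}$. Hence there is a constant $C_1$, not depending on $m$, such that
$$e(T)\le C_1\sigma(T)\qquad\text{for }T_-/2\le T\le T^{(m)}.$$

Among the powers of two in $[T_-/2,T_+]$, select the largest $T$ such that $\|b(T)-b(T')\|\le2C_1\sigma(T')$ for all smaller $T'$ in this range. Return the corresponding estimate.

The largest power of two $T^\circ\le T^{(m)}$ passes this test, because $\sigma$ is decreasing. So the selected iterate is within $3C_1\sigma(T^\circ)\le C\rho_{n,m}$ of $b_*$. □
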